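# UNIVERSAL SOLVABILITY OF SYSTEMS OF QUASI-VARIATIONAL-LIKE INEQUALITIES ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

Call the domain, constraint mapping and kernel of a quasi-variational-like inequality its *block*. We consider blocks with compact domains in locally convex spaces, under standard semicontinuity assumptions. We determine exactly the classes of blocks from which only solvable systems can be built, for any number of inequalities and all upper semicontinuous compact-valued operators. The condition is that the degrees of all the blocks be nonzero in one common Morava K-theory, rational and mod $p$ homology being counted among these theories. The maximal classes correspond bijectively to the theories, and every theory is needed, already for kernels $g(y)-g(x)$ on cubes. Neither monotonicity nor diagonal convexity is assumed.

## 1. Introduction

Hartman and Stampacchia [16] proved that a variational inequality on a compact convex subset of $\mathbb R^d$ is solvable for every continuous operator. Pang [22] modelled several equilibrium problems by systems of such inequalities. Scalar and vector systems were then treated by Ansari and Yao [4], Ansari, Schaible and Yao [3], and Allevi, Gnudi and Konnov [2]. In a variational-like inequality the difference $y-x$ is replaced by a kernel $\eta(y,x)$. Ding and Tarafdar [12] solved one such inequality without monotonicity, using a diagonal convexity assumption called the $L$-$\eta$-condition. Peng [23] passed to systems by imposing this condition on each inequality separately; see also [24]. More recent sufficient conditions for non-monotone problems are given in [5, 8, 9], and the use of the Brouwer degree is described in [14].

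The work of Peng raises a basic question: what must the individual constraints and kernels satisfy if every system built from them is to be solvable? Solvability of each inequality is not enough. We give a quadratic kernel on the unit ball of $\mathbb R^4$ for which all continuous systems of at most three inequalities have solutions, while a system of four has none. We also give two kernels, each of which yields solvable systems of every size, but which cannot be used together. So there is no largest admissible class of kernels.

This paper answers the question for compact domains, under the semicontinuity assumptions of Section 2. Each constraint may depend on the other variables through finitely many parameters. To each block we attach a closed subset, its *support*, of
$$\Omega=\{0\}\cup\{(p,h):p\text{ prime},\ 1\le h\le\infty\}.$$
The main result, Theorem 3.2, states that *all systems built from a class of blocks are solvable if and only if the supports have a common point*. Theorem 3.3 shows that the maximal classes correspond bijectively to the points of $\Omega$. The points $0$ and $(p,\infty)$ represent the ordinary degree with rational and mod $p$ coefficients. Each remaining point gives an existence theorem covering kernels whose ordinary degrees vanish over every field. As far as we know, no necessary and sufficient condition for such systems was previously available. The criterion concerns solvability for all operators and does not decide an individual problem.

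Several ideas come from elsewhere. Holsztyński [17] showed that products of universal mappings need not be universal. Mertens [19] studied sets of equilibria through the essentiality of a projection in homology of a fixed characteristic. Franek and Krčál [15] expressed robust solvability of equations as an extension problem for maps into spheres. The deep results we use are the nilpotence and periodicity theorems of Devinatz, Hopkins and Smith [11, 18]. Our contribution is to convert the vanishing of a stable homotopy class into a system without solutions that uses only the given blocks (Lemma 2.5 and Theorem 3.1), and to derive the resulting classification.

## 2. Problem statement and preliminaries

Vector spaces are real and topological spaces are Hausdorff. We write $\operatorname{int}$ for interior, $\operatorname{Co}$ for convex hull, and $P_K$ for the Euclidean projection onto a closed convex set $K$. The space $L(E,Y)$ of continuous linear operators carries the topology of uniform convergence on bounded sets, and $E^*=L(E,\mathbb R)$. A set-valued mapping $D$ has *open lower sections* if $\{x:y\in D(x)\}$ is open for each $y$.

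**Definition 2.1.** A *block* $a=(X,\Lambda,D,\eta)$ consists of a nonempty compact subset $X$ of a locally convex space $E$, a finite dimensional vector space $\Lambda$, a mapping $D:X\times\Lambda\to2^X$ and a kernel $\eta:X\times X\to E$. We require that $\{(x,\lambda):x\in D(x,\lambda)\}$ be closed and that one of the following hold:

- (R1) $D$ is lower semicontinuous and $\eta$ is continuous;
- (R2) $D$ has open lower sections and $\eta$ is continuous in its second argument.

Given $y\in D(x,\lambda)$, let $B$ be the compact set $\eta(X\times X)$ in case (R1) and $\eta(y,X)$ in case (R2). In both cases, for each neighbourhood $N$ of $\eta(y,x)$,
$$\eta\big(D(x',\lambda'),x'\big)\cap B\cap N\ne\emptyset\quad\text{for all }(x',\lambda')\text{ near }(x,\lambda).\tag{2.1}$$

Let $I$ be any index set, let $a_i=(X_i,\Lambda_i,D_i,\eta_i)$ be blocks, and put $X=\prod_{i\in I}X_i$. As usual $x=(x^i,x_i)$. The *data* of a system consist of the following, for each $i$.

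- (H1) A continuous map $\ell_i:X\to\Lambda_i$. We write $D_i[x]=D_i(x_i,\ell_i(x))$.
- (H2) A topological vector space $Y_i$ and closed convex cones $C_i(x)\ne Y_i$ with nonempty interior, such that $x\mapsto Y_i\setminus(-\operatorname{int}C_i(x))$ has closed graph.
- (H3) An upper semicontinuous mapping $T_i:X\to2^{L(E_i,Y_i)}$ with nonempty compact values.

The *system of quasi-variational-like inequalities* asks for $\bar x\in X$ such that, for each $i\in I$,
$$\bar x_i\in D_i[\bar x],\qquad\forall y\in D_i[\bar x]\ \ \exists v\in T_i(\bar x):\ \langle v,\eta_i(y,\bar x_i)\rangle\notin-\operatorname{int}C_i(\bar x).\tag{2.2}$$

We shall use the following special cases.

(i) If $X\subset\mathbb R^d$ is nonempty and compact and $g:X\to\mathbb R^d$ is continuous, $b(g)$ denotes the block with $\Lambda=\{0\}$, $D\equiv X$ and $\eta(y,x)=g(y)-g(x)$. This is the kernel of Noor's general variational inequality [21].

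(ii) If $g$ is the identity of a compact convex set $K\subset\mathbb R^k$, we write $c(K)$ for $b(g)$ and call it a *classical block*.

(iii) A system is *elementary* if $I$ is finite, $Y_i=\mathbb R$, $C_i\equiv[0,\infty)$, and each $T_i$ is a continuous single-valued map into a finite dimensional subspace of $E_i^*$.

**Definition 2.2.** A finite family of blocks is *solvable* if all its elementary systems have solutions. A class $\mathcal A$ of blocks is an *existence class* if (2.2) has a solution for every index set, every choice of blocks from $\mathcal A$ with repetitions allowed, and all data satisfying (H1)–(H3).

For a block $a$, put
$$G(a)=\{(x,(\lambda,v))\in X\times(\Lambda\times E^*):x\in D(x,\lambda),\ \langle v,\eta(y,x)\rangle\ge0\ \ \forall y\in D(x,\lambda)\}.$$
An *input space* of $a$ is a space $U=\Lambda\times V$, where $V=E^*$ if $\dim E<\infty$, and $V$ is any finite dimensional subspace of $E^*$ otherwise. By (2.1), the set $G_U=G(a)\cap(X\times U)$ is closed in $X\times U$. An elementary system is thus a family of continuous *inputs* $t_i:\prod_jX_j\to U_i$. Its solutions are the points $x$ with $(x_i,t_i(x))\in G_{U_i}$ for all $i$.

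**Definition 2.3.** The *degree* of $a$ over $U$ is the pointed map
$$\delta_U:G_U^+\to U^+\cong S^{\dim U}$$
of one-point compactifications induced by the proper projection $(x,u)\mapsto u$. A pointed map $\delta$ is *stably null* if $\delta\wedge\mathrm{id}_{S^k}$ is null-homotopic for some $k$, and *stably essential* otherwise.

The smash product of finitely many degrees is induced by the projection $\prod G_{U_i}\to\prod U_i$.

Each $\kappa\in\Omega$ labels a reduced homology theory $K(\kappa)_*$; see [25]. Here $K(0)$ is rational homology and $K(p,\infty)$ is mod $p$ homology. For finite $h$, $K(p,h)$ is Morava K-theory, with coefficients $\mathbb F_p[v_h^{\pm1}]$ and $|v_h|=2(p^h-1)$. Each theory has a graded field of coefficients and a natural Künneth isomorphism.

Topologise $\Omega_p=\{(p,h):1\le h\le\infty\}$ as a sequence converging to $(p,\infty)$. Topologise $\Omega$ as the one-point compactification of $\bigsqcup_p\Omega_p$, with $0$ at infinity. This is the spectrum described in [6], with its constructible topology. Its clopen sets separate points, and they form the Boolean algebra generated by the sets $\Omega_p$ and $\{(p,h)\}$, $h<\infty$.

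**Definition 2.4.** For a pointed map $f:P\to S^d$ from a finite complex, let
$$\operatorname{supp}f=\{\kappa\in\Omega:K(\kappa)_*f\ne0\}.$$
For a pointed map $\delta:Y\to S^d$ from a compact space, $\operatorname{supp}\delta$ is the intersection of the sets $\operatorname{supp}f$ over all homotopy factorisations $\delta\simeq f\circ q$ through finite complexes. The *support of a block* is
$$\operatorname{supp}a=\bigcap_U\operatorname{supp}\delta_U.$$

The two definitions for maps agree when $Y$ is a finite complex. We need the following lemmas, of which the first two are quoted.

**Lemma 2.1.** ([18, Theorems 3 and 9], [20, 25].) *Let $p$ be a prime.*

(a) *If a map from a finite spectrum to the $p$-local sphere spectrum is zero in $K(0)$ and in all $K(p,h)$, $1\le h\le\infty$, then one of its smash powers is zero.*

(b) *For $1\le h<\infty$ there are a finite spectrum $F$, whose integral homology is a finite $p$-group, and a map $S^e\wedge F\to F$ which is nonzero in $K(p,h)$ and zero in $K(p,h')$ for all other finite $h'$.*

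**Lemma 2.2.** ([13, Chapter X].) *Every compact pointed space is an inverse limit of finite pointed polyhedra. If $Y=\varprojlim P_\alpha$ with the $P_\alpha$ compact, then every pointed map $Y\to S^d$ factors up to homotopy through some $P_\alpha$. If a pointed map $P_\alpha\to S^d$ becomes null-homotopic on $Y$, it does so on some $P_\beta$, $\beta\ge\alpha$.*

The next lemma collects standard consequences of Lemma 2.1.

**Lemma 2.3.** *Let $f:P\to S^d$ and $f':P'\to S^{d'}$ be pointed maps from finite complexes.*

(a) *The set $\operatorname{supp}f$ is clopen, and $\operatorname{supp}(f\wedge f')=\operatorname{supp}f\cap\operatorname{supp}f'$.*

(b) *If $\operatorname{supp}f=\emptyset$, then some smash power of $f$ is stably null.*

(c) *Every clopen subset of $\Omega$ is the support of such a map.*

**Proof.** (a) The equality follows from the Künneth isomorphism. If $2(p^h-1)>\max(\dim P,d)$, the Atiyah–Hirzebruch spectral sequence identifies $K(p,h)_df$ with $\widetilde H_d(f;\mathbb F_p)$. So for all but finitely many pairs $(p,h)$, the support contains $(p,h)$ exactly when it contains $(p,\infty)$. The group $\widetilde H^d(P;\mathbb Z)$ is finitely generated. So for all but finitely many $p$, the support contains $(p,\infty)$ exactly when it contains $0$. Hence it is clopen.

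(b) Since $f$ is rationally zero, its stable class has finite order $N$. By Lemma 2.1(a), for large $n$ the class $f^{\wedge n}$ vanishes after localisation at each prime dividing $N$. It is also killed by $N$, so it is zero.

(c) It suffices to use maps $f:F\to S^0$ of finite spectra, since these are represented by maps of finite complexes after suspension. Their supports are closed under intersection by (a). If $C$ is the cofibre of $f$, then exactly one of the maps in the exact sequence
$$K(\kappa)_*F\to K(\kappa)_*S^0\to K(\kappa)_*C$$
is nonzero. Therefore the Spanier–Whitehead dual $C^\vee\to S^0$ has support $\Omega\setminus\operatorname{supp}f$, and the supports form a Boolean algebra.

Multiplication by $p$ on $S^0$ has support $\Omega\setminus\Omega_p$. The map in Lemma 2.1(b) has an adjoint $S^e\wedge F\wedge F^\vee\to S^0$, which is nonzero in the same theories. Its support contains $(p,h)$ and is contained in $\{(p,h),(p,\infty)\}$. Being open, it equals $\{(p,h)\}$. These sets generate all clopen sets. □

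**Lemma 2.4.** *Let $\mathcal D$ be a class of pointed maps from compact spaces to spheres. All finite smash products of members of $\mathcal D$, with repetitions allowed, are stably essential if and only if $\bigcap_{\delta\in\mathcal D}\operatorname{supp}\delta\ne\emptyset$.*

**Proof.** Suppose $\delta_1\wedge\dots\wedge\delta_n\wedge\mathrm{id}_{S^k}$ is null-homotopic. Smash products commute with inverse limits of compact spaces. Lemma 2.2 therefore gives factorisations $\delta_i\simeq f_i\circ q_i$ through finite complexes for which $f_1\wedge\dots\wedge f_n\wedge\mathrm{id}_{S^k}$ is null-homotopic. By Lemma 2.3(a), the supports have no common point.

Conversely, suppose the intersection is empty. Since $\Omega$ is compact, there are finitely many factorisations $\delta_i\simeq f_i\circ q_i$, with $\delta_i\in\mathcal D$, such that $\bigcap_i\operatorname{supp}f_i=\emptyset$. By Lemma 2.3, some smash power of $\bigwedge_if_i$ is stably null. So is the same power of $\bigwedge_i\delta_i$. □

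Call a block $b$ *degenerate* if some point $w$ of its domain satisfies $(w,u)\in G(b)$ for all $u\in\Lambda\times E^*$. Then each $\delta_U$ has the right inverse $u\mapsto(w,u)$, so $\operatorname{supp}b=\Omega$.

Suspension will correspond to adjoining a classical block on a *box*, that is, a finite product of nontrivial compact intervals. The following lemma removes this extra block.

**Lemma 2.5.** *Let $K\subset\mathbb R^k$ be a box and let $b$ be a nondegenerate block. If $(a_1,\dots,a_n,c(K))$ is not solvable, then some finite family consisting of copies of $a_1,\dots,a_n,b$ is not solvable.*

**Proof.** *Step 1.* Put $Z=\prod X_i$. Let $t:Z\times K\to U=\prod U_i$ and $h:Z\times K\to\mathbb R^k$ be inputs admitting no solution, and regard $G=\prod G_{U_i}$ as a subset of $Z\times U$. On a box the classical inequality involves only the signs of the components of $h$, so we may assume $K=[0,1]^k$.

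The residual $r(z,\tau)=\tau-P_K(\tau-h(z,\tau))$ has no zero on the compact set where $(z,t(z,\tau))\in G$. Choose $\varepsilon>0$ with $\|r\|_\infty\ge\varepsilon$ on this set, and put
$$\theta(z,\tau)=P_K\big(\tau+r(z,\tau)/\varepsilon\big).$$
We have $r_l\le0$ when $\tau_l=0$, and $r_l\ge0$ when $\tau_l=1$. Since $P_K$ acts coordinatewise,
$$\tau_l\in\{0,1\}\ \Longrightarrow\ \theta_l(z,\tau)=\tau_l,\tag{2.3}$$
$$(z,t(z,\tau))\in G\ \Longrightarrow\ \theta_l(z,\tau)\in\{0,1\}\text{ for some }l.\tag{2.4}$$

*Step 2.* Let $W$ be the domain of $b$. By nondegeneracy and compactness, there are $u_1,\dots,u_m$ such that the open sets $O_j=\{w:(w,u_j)\notin G(b)\}$ cover $W$. Choose continuous functions $\rho_j:W\to[0,1]$, vanishing outside $O_j$, with $\max_j\rho_j\equiv1$.

Let $S\subset\mathbb R^m$ be the union of the *legs* $[0,e_j]$, where the *tips* $e_j$ are the standard basis vectors. For $\sigma,\sigma'\in S$, let $\gamma(\sigma,\sigma';s)$, $0\le s\le1$, traverse the arc in $S$ from $\sigma$ to $\sigma'$ at constant speed. The map $\gamma$ is continuous. Define
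$$(\alpha_j(\sigma),\omega_j(\sigma))=\begin{cases}(0,e_j)&\text{if }\sigma\in[0,e_j],\\(s,e_i)&\text{if }\sigma=se_i,\ i\ne j,\ s>0.\end{cases}$$
The function $\alpha_j$ is continuous. For $\mu\in\{1,\dots,m\}^k$ and $\sigma\in S^k$, put $\alpha_\mu(\sigma)=(\alpha_{\mu_l}(\sigma_l))_l\in K$. Define $\Phi^\mu:Z\times S^k\to S^k$ by
$$\Phi^\mu_l(z,\sigma)=\gamma\big(e_{\mu_l},\omega_{\mu_l}(\sigma_l);\theta_l(z,\alpha_\mu(\sigma))\big).$$

This map is continuous. Indeed, $\omega_{\mu_l}$ is locally constant where $\alpha_{\mu_l}>0$. Where $\alpha_{\mu_l}=0$, we have $\theta_l=0$ by (2.3), and the distance from $\Phi_l^\mu$ to $e_{\mu_l}$ is always at most $2\theta_l$. By the definition, (2.3) and (2.4):

- (A) if $\sigma_l$ is a tip, then $\Phi_l^\mu(z,\sigma)=\sigma_l$;
- (B) if $(z,t(z,\alpha_\mu(\sigma)))\in G$, then some $\Phi_l^\mu(z,\sigma)$ is a tip;
- (C) a union of legs containing $e_{\mu_l}$ and $\sigma_l$ contains $\Phi_l^\mu(z,\sigma)$.

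*Step 3.* List the elements of $\{1,\dots,m\}^k$ as $\mu^1,\dots,\mu^M$. We take $M$ copies of $(a_1,\dots,a_n)$, with variables $z^1,\dots,z^M\in Z$, and $k$ copies of $b$, with variables $w_1,\dots,w_k$. Put $\beta_\nu=\min_l\rho_{\mu^\nu_l}(w_l)$. Define continuous $S^k$-valued functions of these variables by $\sigma^0=0$ and
$$\sigma_l^\nu=\gamma\big(\sigma_l^{\nu-1},\Phi_l^{\mu^\nu}(z^\nu,\sigma^{\nu-1});\beta_\nu\big),\qquad1\le\nu\le M.$$
Give the $\nu$th copy of $(a_1,\dots,a_n)$ the input $t(z^\nu,\alpha_{\mu^\nu}(\sigma^{\nu-1}))$. Give the $l$th copy of $b$ the input $L\sigma_l^M$, where $L$ is the linear map with $Le_j=u_j$.

Let $S(w_l)$ be the union of the legs $[0,e_j]$ for which $w_l\in O_j$. By induction, $\sigma_l^\nu\in S(w_l)$ for all $\nu$. Indeed, nothing moves if $\beta_\nu=0$, while if $\beta_\nu>0$ then $e_{\mu_l^\nu}\in S(w_l)$ and (C) applies.

Suppose the system has a solution. At that point, choose $\nu$ with $\beta_\nu=1$. By (B), some $\sigma_l^\nu$ is a tip $e_j$. By (A), $\sigma_l^M=e_j$. Since the $l$th copy of $b$ is solved, $(w_l,u_j)\in G(b)$. But $e_j\in S(w_l)$ means that $w_l\in O_j$, a contradiction. □

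## 3. Existence results

We first treat a fixed family of blocks, to which problems of the usual convex type may be adjoined.

**Theorem 3.1.** *Let $(a_i)_{i\in I}$ be a family of blocks. The following are equivalent.*

(i) *For every finite $I_0\subset I$ and all input spaces $U_i$, the map $\bigwedge_{i\in I_0}\delta_{U_i}$ is stably essential.*

(ii) *For every finite $I_0\subset I$ and every classical block $c(K)$, the family $((a_i)_{i\in I_0},c(K))$ is solvable.*

(iii) *Let $X_j$, $j\in J$, be any further nonempty compact convex sets in topological vector spaces, and put $X=\prod_{i\in I\cup J}X_i$. Let data satisfying* (H1)–(H3) *be given on $X$ for $i\in I$. For $j\in J$, let $Q_j:X\to2^{X_j}$ have open lower sections, with $x_j\notin\operatorname{Co}Q_j(x)$ for all $x$. Then some $\bar x\in X$ satisfies* (2.2) *for all $i\in I$ and $Q_j(\bar x)=\emptyset$ for all $j\in J$.*

**Proof.** (i)⇒(ii). For $K\subset\mathbb R^k$, a pair $(x,v)$ lies in $G(c(K))$ exactly when $x=P_K(x-v)$. Hence $(x,v)\mapsto v-x$ is a homeomorphism of $G(c(K))$ onto $\mathbb R^k$, with inverse $w\mapsto(P_K(-w),w+P_K(-w))$. This is Minty's parametrisation. The proper homotopy $v-sx$ shows that the degree of $c(K)$ is a homotopy equivalence. In particular,
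$$\operatorname{supp}c(K)=\Omega.\tag{3.1}$$

By (i), the smash product of the degrees of the family in (ii) is therefore not null-homotopic. It is induced by the projection $(x,u)\mapsto u$ on the product of the sets $G_U$.

Let $t$ be the combined input of an elementary system. Since $t$ is bounded, $u-st(x)$ is a proper homotopy from that projection to $u-t(x)$. If the system had no solution, the latter map would omit $0$. It would then be null-homotopic, since a sphere with $0$ removed contracts to $\infty$. This is a contradiction.

(ii)⇒(i). Suppose $\big(\bigwedge_{I_0}\delta_{U_i}\big)\wedge\mathrm{id}_{S^k}$ is null-homotopic, where $k\ge1$. Put $Z=\prod_{I_0}X_i$, $U=\prod_{I_0}U_i$ and $G=\prod_{I_0}G_{U_i}$. Identify $U\times\mathbb R^k$ with $\mathbb R^N$, let $\pi:\mathbb R^N\to U$ be the projection, and put
$$\Gamma=\{(z,u)\in Z\times\mathbb R^N:(z,\pi u)\in G\}.$$
After stereographic projection, the null-homotopy is a map
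$$H=(H',H''):\Gamma^+\times[0,1]\to S^N\subset\mathbb R^N\times\mathbb R$$
such that
$$H(z,u,0)=\frac{(2u,\,|u|^2-1)}{|u|^2+1},\qquad H(\cdot,1)=H(\infty,\cdot)=(0,1).$$
The set $\{H''\le0\}$ is a compact subset of $\Gamma\times[0,1]$. Choose $R>0$ with $\|u\|_\infty<R$ on it, and put $K=[-R,R]^N\times[0,1]$. By Tietze's theorem, there is a continuous $h:Z\times K\to\mathbb R^{N+1}$ which equals $H$ whenever $(z,u)\in\Gamma$.

Give the blocks $a_i$ the combined input $\pi u$, and give $c(K)$ the input $h(z,u,s)$. At a solution, $(z,u)\in\Gamma$ and $(u,s)$ minimises the linear function $\langle H(z,u,s),\cdot\rangle$ on $K$. There are three cases.

- If $H''<0$, then $s=1$, which gives $H''=1$.
- If $H''>0$, then $s=0$, so $H'$ is a positive multiple of $u$. Minimality forces $u=0$, which gives $H''=-1$.
- If $H''=0$, then $\|u\|_\infty<R$, so $H'=0$. This contradicts $|H|=1$.

Each case is impossible. Thus (ii) fails, and it fails for a box $K$.

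(ii)⇒(iii). Suppose there is no such $\bar x$. We claim that for each $z\in X$ there are an index $i(z)$ and an open neighbourhood $O_z$ with the appropriate one of the following properties.

(a) If $i=i(z)\in I$, then for each $x\in O_z$ with $x_i\in D_i[x]$ there is $y\in D_i[x]$ such that
$$\langle v,\eta_i(y,x_i)\rangle\in-\operatorname{int}C_i(x')\quad\text{for all }x'\in O_z,\ v\in T_i(x').$$

(b) If $j=i(z)\in J$, then some $y_z$ belongs to $Q_j(x)$ for all $x\in O_z$.

The claim is immediate if some $Q_j(z)$ is nonempty. If $z_i\notin D_i[z]$ for some $i$, then (a) holds vacuously near $z$. Otherwise there are $i\in I$ and $y\in D_i[z]$ such that $e=\eta_i(y,z_i)$ satisfies $\langle T_i(z),e\rangle\subset-\operatorname{int}C_i(z)$. Take $B$ as in (2.1). Evaluation is continuous on $L(E_i,Y_i)\times B$, because $B$ is bounded. By (H2), the set
$$\{(x',v,e')\in X\times L(E_i,Y_i)\times B:\langle v,e'\rangle\in-\operatorname{int}C_i(x')\}$$
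is open. It contains the compact product $\{z\}\times T_i(z)\times\{e\}$, and hence a product of neighbourhoods of the three factors. Upper semicontinuity of $T_i$ and (2.1) now give (a).

Choose a finite subcover $\{O_z:z\in F\}$. Properties (a) and (b) pass to smaller sets. After shrinking the cover, we may therefore assume that $O_z=\{\psi_z>0\}$ for continuous functions $\psi_z\ge0$. Using a star refinement, choose a finite partition of unity $(\varphi_\alpha)$ and points $x^\alpha$ such that
$$\text{for each }x,\text{ some }O_z\ (z\in F)\text{ contains }x\text{ and all }x^\alpha\text{ with }\varphi_\alpha(x)>0.\tag{3.2}$$

Let $I_0\subset I$ and $J_0\subset J$ consist of the indices $i(z)$, $z\in F$. For $i\in I_0$, choose $v_{i\alpha}\in T_i(x^\alpha)$. The open convex set $-\operatorname{int}C_i(x^\alpha)$ does not contain $0$, so some $\xi_{i\alpha}\in Y_i^*$ is strictly negative on it. Put
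$$t_i(x)=\sum_\alpha\varphi_\alpha(x)\,\xi_{i\alpha}\circ v_{i\alpha}.$$

For $j\in J_0$, let $\Delta_j$ be the simplex of probability vectors $(\lambda_z)_{z\in F,\ i(z)=j}$, and substitute $x_j=\sum\lambda_zy_z$. Fix all coordinates outside $I_0\cup J_0$ arbitrarily. Give $a_i$ the input $(\ell_i(x),t_i(x))$, and give $c(\prod_{J_0}\Delta_j)$ the input with components $-\psi_z(x)$. By (ii), this elementary system has a solution. Let $x\in X$ be the corresponding point, and choose $z$ by (3.2).

If $i=i(z)\in I_0$, then (a) gives $y\in D_i[x]$ with $\langle t_i(x),\eta_i(y,x_i)\rangle<0$, a contradiction. If $j=i(z)\in J_0$, then $\lambda$ maximises $\sum\lambda_{z'}\psi_{z'}(x)$ on $\Delta_j$. Since $\psi_z(x)>0$, it follows that $\lambda_{z'}>0$ only when $x\in O_{z'}$. By (b), $x_j\in\operatorname{Co}Q_j(x)$, again a contradiction.

(iii)⇒(ii). Represent the classical inequality with input $h$ by $Q_j(x)=\{y\in K:\langle h(x),y-x_j\rangle<0\}$, and give the blocks outside $I_0$ zero inputs. □

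**Remark 3.1.** In [23] the constraint mappings are upper semicontinuous, with nonempty closed convex values and open lower sections. Their lower sections are then both open and closed in a connected space, so each mapping is constant, say with value $K_j$. The proofs of [23, Theorems 3.1 and 3.4] show that the sets $P_j(x)$ of points violating the $j$th inequality have open lower sections and satisfy $x_j\notin\operatorname{Co}P_j(x)$. Those theorems therefore follow from (iii) with $I=\emptyset$, $X_j=K_j$ and $Q_j=P_j\cap K_j$, without countability or metrisability. That case of (iii) is known [10].

We now prove the main result. The class in it need not contain any classical block.

**Theorem 3.2.** *For a class $\mathcal A$ of blocks in the sense of Definition 2.1, the following are equivalent.*

(a) *$\mathcal A$ is an existence class.*

(b) *Every finite family from $\mathcal A$, with repetitions allowed, is solvable.*

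(c) *There is $\kappa\in\Omega$ such that $\kappa\in\operatorname{supp}a$ for every $a\in\mathcal A$.*

*In this case every family from $\mathcal A$ also satisfies Theorem 3.1*(iii).

**Proof.** Under (c), Lemma 2.4 shows that every family from $\mathcal A$ satisfies Theorem 3.1(i), and hence Theorem 3.1(iii). Taking $J=\emptyset$ gives (a). Clearly (a) implies (b).

Suppose (c) fails. By Lemma 2.4 there are $a_1,\dots,a_n\in\mathcal A$, possibly repeated, and input spaces $U_i$ for which $\bigwedge_i\delta_{U_i}$ is stably null. The proof of Theorem 3.1 gives a box $K$ such that $(a_1,\dots,a_n,c(K))$ is not solvable. Moreover, some $b\in\mathcal A$ has support different from $\Omega$ and is therefore nondegenerate. By Lemma 2.5, (b) fails. □

The next theorem shows that no point of $\Omega$ can be omitted. Put $\mathcal A_\kappa=\{a:\kappa\in\operatorname{supp}a\}$.

**Theorem 3.3.**

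(a) *Every nonempty clopen subset of $\Omega$ is the support of a block $b(g)$, where $g$ maps a finite dimensional cube onto a Euclidean ball.*

(b) *The maximal existence classes are exactly the classes $\mathcal A_\kappa$, $\kappa\in\Omega$. They are pairwise incomparable, even after restriction to the blocks in* (a).

**Proof.** Let $A$ be a finite polyhedron and let $f:A\to S^{r-1}$ be a map which is not null-homotopic. Embed $A$ as a subpolyhedron of a cube $X\subset\mathbb R^d$, where $d\ge r$. Extend $f$ to a continuous map $g_0$ from $X$ into the unit ball $B^r\subset\mathbb R^r\subset\mathbb R^d$, and put
$$g(x)=\frac{g_0(x)}{1+\operatorname{dist}(x,A)}.$$
Then $g^{-1}(S^{r-1})=A$. Also $g(X)=B^r$. Indeed, $f$ is onto the sphere, and if $g$ omitted an interior point, radial retraction from that point would extend $f$ over the contractible set $X$. Write $b_f=b(g)$.

The pair $(x,v)$ belongs to $G(b_f)$ exactly when $g(x)$ minimises $\langle v,\cdot\rangle$ on $B^r$. Thus $G(b_f)=G'\times\mathbb R^{d-r}$, where
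$$G'=(X\times\{0\})\cup\{(x,-sf(x)):x\in A,\ s\ge0\}.$$
The space $(G')^+$ is $X$ with a cone attached along $A$. Collapsing $X$ is a homotopy equivalence onto the unreduced suspension of $A$, and the projection becomes the suspension of $-f$. Hence, up to homotopy equivalences, the degree of $b_f$ is an iterated suspension of $f$. In particular,
$$\operatorname{supp}b_f=\operatorname{supp}f.$$
Part (a) follows from Lemma 2.3(c).

By Theorem 3.2, each $\mathcal A_\kappa$ is an existence class, and every existence class lies in one of them. If $\kappa\ne\kappa'$, some clopen set contains $\kappa$ but not $\kappa'$. Part (a) then gives a block in $\mathcal A_\kappa\setminus\mathcal A_{\kappa'}$. This proves (b). □

**Remark 3.2.** Let $X\subset\mathbb R^d$ be compact and convex, let $D$ be continuous with nonempty closed convex values, and let $\eta(y,x)=y-x$. The inequality with input $(\lambda,v)$ is equivalent to the classical inequality on $X$ with the continuous input $x-P_{D(x,\lambda)}(x-v)$. Adjoining this block to any $\mathcal A_\kappa$ therefore preserves condition (b) of Theorem 3.2. By maximality its support is $\Omega$. So the usual finite dimensional quasi-variational inequalities with coupled constraints belong to every maximal class.

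The same criterion governs games whose costs are quasiconvex after a change of variable that need not be injective.

**Corollary 3.4.** *Let $\mathcal G$ be a class of continuous maps $g:X\to\mathbb R^d$ with convex images, where the sets $X\subset\mathbb R^d$ are nonempty and compact and $d$ may vary. Consider games with any set of players, in which player $i$ chooses $x_i\in X_i$ and has cost $\phi_i(g_i(x_i),x^i)$. Here $\phi_i$ is continuous, and quasiconvex in its first argument, and $g_i$ is either a member of $\mathcal G$ or the identity of a finite dimensional compact convex set. All these games have pure Nash equilibria if and only if*
$$\bigcap_{g\in\mathcal G}\operatorname{supp}b(g)\ne\emptyset.$$

**Proof.** Suppose the intersection is nonempty. By (3.1) and Theorem 3.2, we may apply Theorem 3.1(iii) to the blocks $b(g_i)$. Adjoin variables $u_i\in g_i(X_i)$, and use the scalar data
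$$T_i(x,u)=g_i(x_i)-u_i,\qquad Q_i(x,u)=\{u'\in g_i(X_i):\phi_i(u',x^i)<\phi_i(u_i,x^i)\}.$$
At a solution, testing the $i$th inequality with $y\in g_i^{-1}(u_i)$ gives $g_i(x_i)=u_i$. Since every $Q_i(x,u)$ is empty, $x$ is an equilibrium.

If the intersection is empty, apply Lemma 2.4 and the construction in (ii)⇒(i) of Theorem 3.1. This gives a system on $Z\times K$ without solutions, in which the input $t_i(w)$ of $b(g_i)$ depends only on $w\in K$, and the input of $c(K)$ is $h(z,w)$. Give player $i$ the cost $\langle t_i(w),g_i(z_i)\rangle$. Add two players choosing $w,w'\in K$, with respective costs
$$|w-w'|^2\quad\text{and}\quad|w'-P_K(w-h(z,w))|^2.$$
An equilibrium would solve the system, so none exists. □

For the examples we use one observation. Given blocks $b_{f_1},\dots,b_{f_n}$, put
$$X=\prod X_i,\qquad B=\prod B^{r_i},\qquad g=\prod g_i,\qquad A=g^{-1}(\partial B).$$
If $g|_A$ extends to a continuous map $t:X\to\partial B$, then the system with input $t$ has no solution. For at a solution, $g(x)$ minimises the nonzero functional $\langle t(x),\cdot\rangle$ on $B$. Hence $x\in A$ and $t(x)=g(x)$. But $g(x)$ cannot minimise $\langle g(x),\cdot\rangle$, since $0\in B$.

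**Example 3.1.** On the unit ball of $\mathbb C^2=\mathbb R^4$, let
$$g(z,w)=(2z\bar w,\ |z|^2-|w|^2,\ 0).$$
The computation in Theorem 3.3 applies with the ball in place of the cube, and $f:S^3\to S^2$ is the Hopf map. Its third smash power is stably essential [26]. By Theorem 3.1, every system of at most three copies of $b(g)$ with data (H1)–(H3) has a solution. For four copies, $A\cong S^{15}$ and $\partial B\cong S^{11}$. Since $\pi_{15}(S^{11})=0$ [26], some elementary system has no solution. Powers of the Hopf map play a similar role in Bauer's connected sum theorem [7].

**Example 3.2.** Let $k\ge2$ and $k\nmid l$. Let $f_{k,l}:S^1\cup_ke^2\to S^2$ be the collapse of $S^1$ followed by a map of degree $l$. It gives a block $b_{k,l}$ on a cube in $\mathbb R^5$. We claim that
$$(b_{k_1,l_1},\dots,b_{k_n,l_n})\text{ is solvable}\iff\gcd(k_1,\dots,k_n)\nmid l_1\cdots l_n.$$
By the Künneth theorem, $H^{3n}(X,A;\mathbb Z)$ is cyclic of order $\gcd(k_1,\dots,k_n)$, and the higher groups vanish. The generator of $H^{3n}(B,\partial B;\mathbb Z)$ pulls back to $\pm l_1\cdots l_n$. If this class is nonzero, the same calculation shows that $\bigwedge f_{k_i,l_i}$ is nonzero in cohomology, and Theorem 3.1 applies. If it is zero, the only obstruction to extending $g|_A$ vanishes, and the observation applies.

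Thus $\{b_{2,1}\}$ and $\{b_{3,1}\}$ are existence classes, but the pair $(b_{2,1},b_{3,1})$ is not solvable. This use of coprime torsion is familiar from Pontryagin's examples in dimension theory; compare also [17]. For $N\ge1$, $k=2^{N+1}$ and $l=2$, a family of $n$ copies is solvable exactly when $n\le N$. So the number of inequalities to be tested in Theorem 3.2(b) cannot be bounded in terms of the dimension of the blocks.

**Example 3.3.** Let $f:S^6\cup_3e^7\to S^3$ extend an element of order three in $\pi_6(S^3)$. The extension is stably unique, because the fourth stable stem vanishes. Up to sign, it is stably Adams' self-map of the mod $3$ Moore spectrum [1], followed by the collapse onto the top cell. In $K(3,1)$ the first map is an isomorphism and the second is onto. Hence $(3,1)\in\operatorname{supp}b_f$, and every system of copies of $b_f$ with data (H1)–(H3) has a solution. Yet for dimensional reasons the degree of $b_f$ is zero in reduced ordinary homology and cohomology with any coefficients.
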